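# An Elementary Proof of False Discovery Rate Control for High-Dimensional Networks of Quantile Associations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Li proposed a multiple testing procedure based on sample quantile-based contingency (SQUAC) statistics. Their main theorem states that its false discovery rate (FDR) and false discovery proportion (FDP) converge to the nominal level. We give a short proof whose main tools are Taylor's formula and the inequalities of Hoeffding and Chebyshev. False rejections are counted with a logistic function in place of an indicator. The derivatives of this function are bounded by multiples of the function itself, so Lindeberg's replacement argument gives a relative error directly. No Edgeworth expansion, Gaussian coupling or moderate deviation theorem is needed. The original proof uses a covariance identity that is missing from its list of conditions, and we state this identity as a condition. It cannot simply be dropped: we construct a model that satisfies all the listed conditions and in which both conclusions fail.

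## 1. Introduction

A network of associations among $p$ outcomes is often inferred by testing all $p(p-1)/2$ pairs under FDR control. Xie and Li (2018) developed such a method for general associations in the presence of covariates. They cut each outcome at its fitted regression quantiles, compute a Pearson-type statistic for each pair, and apply a version of the procedure of Benjamini and Hochberg (1995). Their Theorem 3 asserts that the FDR and the FDP both tend to the nominal level. We follow the numbering of the arXiv version of their paper.

The usual strategy for such results is that of Liu (2013); see also Cai and Liu (2016) and Xia et al. (2018). Strong signals bound the rejection threshold, and a second moment calculation on a grid of thresholds controls the number of false rejections. We keep this outline. Its difficulty is that tail probabilities as small as about $p^{-2}$ must be approximated with vanishing relative error, both for one statistic and for two jointly. Estimated quantiles add a second difficulty. Xie and Li use seven lemmas, involving lattice and non-lattice Edgeworth expansions, Hermite polynomials, moments of arbitrary order, and a classification of small graphs. Relative errors can also be obtained from the approximation theorem of Zaitsev (1987), from Stein's method (Fang and Koike, 2023), or from a high-dimensional central limit theorem (Chernozhukov and Chetverikov, 2026). Each of these routes rests on a substantial theorem.

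Our proof makes three simplifications. First, we compare expectations of a smooth count and never approximate the tail probabilities of the test statistics. One short replacement lemma gives both the mean and the variance, and it is unaffected by lattice structure, singular covariance or growing dimension. Second, we remove the effect of quantile estimation once, on a single event, by conditioning on one outcome of each pair. Third, a count of neighbors replaces the classification of graphs.

These devices have precedents. The replacement method is due to Lindeberg (1922). Eichelsbacher and Löwe (2019) used it in ratio form with exponential test functions, which is the closest argument to our Lemma 1 that we know. Smooth functions whose derivative bounds are stable under shifts appear in Chernozhukov et al. (2017) and Kuchibhotla et al. (2021), and a logistic-type smoothing of rectangles appears in the preprint arXiv:2612.39623. The conditioning argument follows Shah and Peters (2020); see Petersen and Hansen (2021) for a related test based on quantile regression. That sorting fitted quantiles lowers the check loss is also known (Fakoor et al., 2023).

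Section 2 recalls the procedure. Section 3 states the conditions and results, and Section 4 discusses their scope. The main theorem is proved in Appendix A from three lemmas, which are proved in Section S1 below. Section S2 contains the counterexample and plays no part in the main proof.

## 2. Method

Throughout, $N=\max(n,p)$, $\ell=\log N$, and $|\cdot|$ is the Euclidean norm. Limits are taken as $n\to\infty$, and the model may depend on $n$. The letter $C$ denotes a constant that may change from line to line. We write $a\lesssim b$ if $a\le n^{o(1)}b$, where the factor $n^{o(1)}$ is deterministic and uniform over all indices. A statement holds *with high probability* (w.h.p.) if, with probability tending to one, it holds for all its indices simultaneously.

### *2.1. Sample Quantile-Based Contingency Table Statistics*

Let $(\boldsymbol X_k,\boldsymbol Y_k)$, $1\le k\le n$, be independent copies of $(\boldsymbol X,\boldsymbol Y)\in\mathbb R^{p_x}\times\mathbb R^p$, where the first coordinate of $\boldsymbol X$ equals 1. Take levels $0=\tau_0<\dots<\tau_D=1$ with $D\ge2$, and put $\nu_s=\tau_s-\tau_{s-1}$. For $1\le s<D$, the conditional $\tau_s$-quantile of $Y_{ki}$ is assumed to have the form $Q_{k,i,s}=\boldsymbol X_k'\boldsymbol\beta_{0,i}(\tau_s)$. Its raw estimate is $\hat Q^*_{k,i,s}=\boldsymbol X_k'\hat{\boldsymbol\beta}_i(\tau_s)$, where

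$$\hat{\boldsymbol\beta}_i(\tau_s)\in\arg\min_{\boldsymbol\beta}\sum_{k=1}^n\rho_{\tau_s}(Y_{ki}-\boldsymbol X_k'\boldsymbol\beta),\qquad \rho_\tau(y)=y\{\tau-I(y<0)\}.\tag{1}$$

Ties in (1) are broken using only the covariates and the $i$th outcome. For each $k$ and $i$, adjacent raw estimates that cross are then swapped, which gives $\hat Q_{k,i,s}$. The proof uses only that this step permutes the raw estimates over $s$. Both true and estimated quantiles are set to $-\infty$ at $s=0$ and to $\infty$ at $s=D$.

Let $I_{k,i,s}=I(Q_{k,i,s-1}<Y_{ki}\le Q_{k,i,s})$, and define $\hat I_{k,i,s}$ in the same way from $\hat Q$. The SQUAC statistic is

$$T_{ij}=\sum_{s,t=1}^D\frac{(O_{ij,st}-n\nu_s\nu_t)^2}{n\nu_s\nu_t},\qquad O_{ij,st}=\sum_{k=1}^n\hat I_{k,i,s}\hat I_{k,j,t}.$$

### *2.2. False Discovery Rate Control Procedure*

Let $\mathbb H$ be the set of the $q=p(p-1)/2$ pairs $(i,j)$ with $i<j$. Let $\mathbb H_0$ consist of the $q_0$ pairs with $Y_i\perp\!\!\!\perp Y_j\mid\boldsymbol X$. Put

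$$K=(D-1)^2,\qquad G(t)=\mathsf P(\chi^2_K>t),\qquad t_p=4\ell+(K-2)\log\ell,\qquad R(t)=\sum_{\mathbb H}I(T_{ij}>t).$$

For a fixed $\alpha\in(0,1)$, the procedure rejects the pairs with $T_{ij}>\hat t$, where

$$\hat t=\inf\big\{0\le t\le t_p:\ qG(t)\le\alpha\max(R(t),1)\big\},\tag{2}$$

and $\hat t=t_p$ if this set is empty. Its error measures are

$$\mathrm{FDP}=\frac{\sum_{\mathbb H_0}I(T_{ij}>\hat t)}{\max(R(\hat t),1)},\qquad \mathrm{FDR}=\mathsf E(\mathrm{FDP}).$$

## 3. Asymptotic Properties

Call two distinct indices *adjacent* if their outcomes are dependent given $\boldsymbol X$, and let $d_p$ be the largest degree of this graph. Let $u_0=\min_s\nu_s$ and $u_1=\max_s\nu_s$. Define

$$\xi_{ki}=\Big(\frac{I_{k,i,s}-\nu_s}{\sqrt{\nu_s}}\Big)_{s=1}^D,\qquad L_{ij}=\frac1{\sqrt n}\sum_{k=1}^n\xi_{ki}\otimes\xi_{kj},\qquad \gamma_{ij,st}=\mathsf E(\xi_{ki,s}\,\xi_{kj,t}).$$

The conditions listed by Xie and Li are the following.

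**C1.** Each $Y_i$ has a conditional density given $\boldsymbol X$ that is bounded by $C_1$.

**C2.** The dimension $p_x$ is fixed. For a constant $C_2$, a small constant $\varepsilon>0$, and $\delta=2C_2(1+\varepsilon)\sqrt{\ell/n}$,
$$\mathsf P\Big(\max_{1\le s<D}|\hat Q_{k,i,s}-Q_{k,i,s}|>\delta\Big)<DN^{-2-\varepsilon}\quad\text{for all }k,i.$$

**C3.** For positive constants $c,r,C_3$, we have $p\le cn^r$ and $D\le C_3(\ell/\log\ell)^{1/2}$.

**C4.** Let $M_1=(1-u_0)(1-u_0+u_1)/u_0$, $M_2=(3-2u_0)(4C_1C_2+2)/u_0$ and $M_3=4.02+2M_1+M_2$. The cardinality $c_p$ of
$$\mathbb B=\Big\{(i,j)\in\mathbb H:\ \max_{s,t}|\gamma_{ij,st}|\ge M_3\sqrt{\ell/n}\Big\}$$
satisfies $d_p/\sqrt{c_p}\to0$.

As in the original proof, $c_p$ counts tested pairs and is positive. We make "small" in C2 precise as $\varepsilon\le1/6$. Xie and Li treat $u_0$ as a positive constant. We assume throughout only that $1/u_0\lesssim1$, which also admits equally spaced levels with $D$ growing as in C3.

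The original proof uses one more property.

**C5.** If $(i,j),(i',j')\in\mathbb H_0$ and one of the four indices is neither equal nor adjacent to any of the other three, then $\mathsf{Cov}(L_{ij},L_{i'j'})=0$.

This is the identity that Xie and Li assert for their set $\mathbb H_{01}$ in the proof of their Lemma 3. It holds whenever the isolated outcome is independent of the other three *jointly* given $\boldsymbol X$, because $\mathsf E(\xi_{ki}\mid\boldsymbol X_k)=0$. It is therefore automatic if the network is a conditional dependency graph in the usual sense, as it is for Gaussian copulas. It does not follow from pairwise independence.

The first two results deal with the estimated quantiles.

**Theorem 1.** *Under Conditions C1–C3, w.h.p. $\big|\sqrt{T_{ij}}-|L_{ij}|\big|\lesssim n^{-1/4}$ for all $(i,j)\in\mathbb H_0$.*

**Theorem 2.** *Under Conditions C1–C3, w.h.p. $T_{ij}>t_p$ for all $(i,j)\in\mathbb B$.*

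The main result is Theorem 3 of Xie and Li, with their implicit condition made explicit.

**Theorem 3.** *Under Conditions C1–C5, procedure (2) satisfies $\mathrm{FDP}/\alpha\to1$ in probability and $\mathrm{FDR}\to\alpha$.*

To prove it, we use Theorem 1 to place the number of false rejections between two sums $\sum_{\mathbb H_0}f(L_{ij})$, up to a negligible error, where $f$ is a steep logistic function. Replacing one summand of $L_{ij}$ by a Gaussian vector multiplies $\mathsf Ef(L_{ij})$ by $1+o(1/n)$, however small this expectation is. The same holds for a product of two such functions. Chebyshev's inequality then applies.

The last result shows that a condition beyond C1–C4 is needed.

**Theorem 4.** *Let $\alpha\le1/10$. There is a sequence of models with $\boldsymbol X=1$, $D=3$ and equally spaced levels that satisfies C1–C4 and has $\mathsf P(\mathrm{FDP}=0)\to1$. In particular, $\mathrm{FDR}\to0$.*

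## 4. Discussion

The variance calculation uses C5 and the degree bound only to show that each null vector $L_{ij}$ is correlated with $o(c_p)$ null vectors. This weaker property may replace C5 in Theorem 3.

The proof bypasses the tail approximation for an individual $T_{ij}$ in Theorem 1 of Xie and Li, and we do not reprove that statement. This is one reason the argument is short: the event on which quantile estimation fails needs only to have probability $o(1)$, and is never compared with a chi-square tail. We also do not treat their extension to penalized regression.

In our counterexample the procedure is conservative. It refutes the two limits, but leaves open whether $\limsup\mathrm{FDR}\le\alpha$ holds under C1–C4 alone.

## Appendix A. Proofs of the Theorems

We use the inequality of Hoeffding (1963): for independent centered variables $W_k$ with $|W_k|\le a_k$,

$$\mathsf P\Big\{\Big|\sum_kW_k\Big|>x\Big(\sum_ka_k^2\Big)^{1/2}\Big\}\le2e^{-x^2/2}.\tag{A.1}$$

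A binomial variable $S$ has $\mathsf Ee^S\le e^{2\mathsf ES}$, and hence

$$\mathsf P(S>2\mathsf ES+\ell^2)\le e^{-\ell^2}.\tag{A.2}$$

Under C3, we have $\ell\lesssim1$ and $D\lesssim1$. Moreover, polynomially many events of probability $O(e^{-\ell^2/2})$ can be discarded together.

Let $\mathcal A$ be the event that $|\hat Q_{k,i,s}-Q_{k,i,s}|\le\delta$ for all $k$, $i$ and $1\le s<D$. By C2, $\mathsf P(\mathcal A^c)\le DN^{-\varepsilon}\to0$.

Define $\hat\xi_{ki}$ as $\xi_{ki}$ with $\hat I$ in place of $I$. Let $v=(\sqrt{\nu_s})_{s=1}^D$, a unit vector. Direct calculation gives

$$|\xi_{ki}|^2\le1/u_0,\qquad \mathsf E(\xi_{ki}\mid\boldsymbol X_k)=0,\qquad \mathsf E(\xi_{ki}\xi_{ki}'\mid\boldsymbol X_k)=\mathbf I_D-vv'.$$

Thus, for a null pair, $L_{ij}$ is centered with covariance $\Sigma=(\mathbf I_D-vv')\otimes(\mathbf I_D-vv')$, an orthogonal projection of rank $K$. For $Z\sim\mathrm N(0,\Sigma)$ and real $x$, put $H(x)=\mathsf P(|Z|>x)$. Then $H(\sqrt t)=G(t)$.

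Call a positive $C^3$ function $f$ on a Euclidean space *$\lambda$-regular* if its derivatives in every unit direction $u$ satisfy $|\partial_u^jf|\le\lambda^jf$ for $j=1,2,3$. By Leibniz's rule, a product of two $\lambda$-regular functions is $2\lambda$-regular.

**Lemma 1.** *(i) Let $U_1,\dots,U_n$ be i.i.d. centered vectors with $|U_k|\le b$, and let $Z_0$ be a centered Gaussian vector with the same covariance. If $f$ is $\lambda$-regular and $\lambda b\le\sqrt n$, then, for an absolute constant $C$,*

$$\left|\log\frac{\mathsf Ef(n^{-1/2}\sum_kU_k)}{\mathsf Ef(Z_0)}\right|\le\frac{C(\lambda b)^3}{\sqrt n}.$$

*(ii) Let $\sigma(y)=1/(1+e^{-y})$. For every real $x$, the function $f_x(z)=\sigma\big(\sqrt{1+\lambda^2|z|^2}-\lambda x\big)$ is $2\lambda$-regular.*

**Lemma 2.** *For all $K\ge1$ and $x>0$, $|(\log H)'(x)|\le e(1+x)$. Under C3, $t_p=O(\ell)$ and $qG(t_p)=O(1)$.*

**Lemma 3.** *Under C1–C3, w.h.p. $|\sum_k\hat\xi_{ki}|\lesssim1$ for all $i$.*

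*Proof of Theorem 1.* Let $W_{ij}$ have coordinates $(O_{ij,st}-n\nu_s\nu_t)/\sqrt{n\nu_s\nu_t}$, so that $T_{ij}=|W_{ij}|^2$. With $\Delta_{ki}=\hat\xi_{ki}-\xi_{ki}$,

$$\begin{aligned}\sqrt n\,(W_{ij}-L_{ij})={}&\sum_k\xi_{ki}\otimes\Delta_{kj}+\sum_k\Delta_{ki}\otimes\xi_{kj}+\sum_k\Delta_{ki}\otimes\Delta_{kj}\\&+\sum_k\hat\xi_{ki}\otimes v+\sum_kv\otimes\hat\xi_{kj}.\end{aligned}\tag{A.3}$$

The last two sums have norm $\lesssim1$ w.h.p. by Lemma 3.

Let $B_{ki}$ be the indicator that $Y_{ki}$ lies within $\delta$ of some $Q_{k,i,s}$. On $\mathcal A$ we have $|\Delta_{ki}|\lesssim B_{ki}$. By C1, $\mathsf E(B_{ki}\mid\boldsymbol X_k)\le2C_1D\delta\lesssim n^{-1/2}$. Hence $\mathsf E(B_{ki}B_{kj})\lesssim n^{-1}$ for a null pair. By (A.2), w.h.p.

$$\sum_kB_{ki}\lesssim\sqrt n\quad\text{for all }i,\qquad \sum_kB_{ki}B_{kj}\lesssim1\quad\text{for all }(i,j)\in\mathbb H_0.$$

So the third sum in (A.3) has norm $\lesssim1$.

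For the first sum, condition on $(\boldsymbol X_k,Y_{kj})_{k\le n}$. This fixes every $\Delta_{kj}$. Since the pair is null, the $\xi_{ki}$ remain independent and centered. By (A.1) with $x=\ell$, w.h.p. each coordinate of the sum is bounded in absolute value by

$$\ell\,u_0^{-1/2}\Big(\sum_k|\Delta_{kj}|^2\Big)^{1/2}.$$

On the events above, this is $\lesssim n^{1/4}$. The second sum is symmetric. Therefore $|W_{ij}-L_{ij}|\lesssim n^{-1/4}$. □

*Proof of Theorem 2.* For $(i,j)\in\mathbb B$, choose a cell with $|\gamma_{ij,st}|\ge M_3\sqrt{\ell/n}$. The true cell has probability $\nu_s\nu_t+\gamma_{ij,st}\sqrt{\nu_s\nu_t}$. It has at most $w$ finite sides, where $w=2$ if $D=2$ and $w=4$ otherwise.

Move all finite sides inward by $\delta$, or all outward by $\delta$. On $\mathcal A$, the two resulting binomial counts enclose $O_{ij,st}$. By C1, each move changes the probability of the cell by at most $wC_1\delta$. By (A.1), all these counts are within $3\sqrt{n\ell}$ of their means, except with probability at most $4qN^{-9/2}$. Hence w.h.p.

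$$\sqrt{T_{ij}}\ge\Big\{M_3-\frac{2w(1+\varepsilon)C_1C_2+3}{u_0}\Big\}\sqrt\ell.$$

Since $u_0\le1/D$ and $\varepsilon\le1/6$, we have $4(3-2u_0)\ge2w(1+\varepsilon)$ and $2(3-2u_0)\ge4$. The term in braces is therefore at least $4+1/u_0\ge4+D$. Finally, $t_p\le(4+D^2)\ell<(4+D)^2\ell$. □

*Proof of Theorem 3.* As $\mathbb B$ is nonempty, $d_p\ge1$, and C4 gives $c_p\to\infty$. Also $q-q_0\le pd_p/2=o(q)$. By Lemma 2, $qG(t_p)\le\alpha c_p<q$ for large $n$. So there is an $x_*\in(0,\sqrt{t_p}]$ with $qH(x_*)=\alpha c_p$. Let $V(x)=\sum_{\mathbb H_0}I(\sqrt{T_{ij}}>x)$. The first three steps show that

$$\sup_{0\le x\le x_*}\Big|\frac{V(x)}{qH(x)}-1\Big|\to0\quad\text{in probability}.\tag{A.4}$$

*Step 1: smoothing.* Take $\lambda=n^{1/10}$ in Lemma 1(ii). Put $h=n^{-1/20}$ and $\theta=e^{1-\lambda h}$, which decays faster than any power of $n$. Since $\sigma(y)\le e^y$ and $1-\sigma(y)\le e^{-y}$,

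$$I(|z|>x+h)-\theta\le f_x(z)\le I(|z|>x-h)+\theta.\tag{A.5}$$

Let $S(x)=\sum_{\mathbb H_0}f_x(L_{ij})$. The error in Theorem 1 is eventually below $h$. Therefore w.h.p., for all $x$,

$$S(x+2h)-q\theta\le V(x)\le S(x-2h)+q\theta.\tag{A.6}$$

*Step 2: mean and variance.* Let $x\in[0,x_*]$, $y=x\pm2h$ and $\mu=\mathsf Ef_y(Z)$. All estimates in this step are uniform in $x$. By (A.5),

$$H(x+3h)-\theta\le\mu\le H(x-3h)+\theta.$$

Here $x=O(\sqrt\ell)$, $H(x)\ge\alpha N^{-2}$, and $H=1$ on $(-\infty,0]$. Lemma 2 thus gives $\mu/H(x)\to1$.

Apply Lemma 1(i), with $b=2/u_0$, to $f_y(z)$ and to the $4\lambda$-regular function $f_y(z)f_y(z')$. We have $(\lambda b)^3/\sqrt n\lesssim n^{-1/5}$, and uncorrelated jointly Gaussian vectors are independent. Hence, for null pairs,

$$\mathsf Ef_y(L_{ij})=\mu\{1+O(n^{-1/6})\},\qquad \mathsf E\{f_y(L_{ij})f_y(L_{i'j'})\}=\mu^2\{1+O(n^{-1/6})\},$$

where the second relation requires $\mathsf{Cov}(L_{ij},L_{i'j'})=0$.

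Fix $(i,j)\in\mathbb H_0$. By C5, this covariance vanishes unless both $i'$ and $j'$ lie among $i$, $j$ and their neighbors. That leaves at most $(2d_p+2)^2$ pairs $(i',j')$, including $(i,j)$ itself. For these pairs, $0\le f_y\le1$ bounds the covariance of $f_y(L_{ij})$ and $f_y(L_{i'j'})$ by $\mathsf Ef_y(L_{ij})\le2\mu$. It follows that

$$\mathsf ES(y)=\{1+o(1)\}\,qH(x),\qquad \mathsf{Var}\,S(y)\le C(q^2\mu^2n^{-1/6}+qd_p^2\mu).$$

For fixed $\eta\in(0,1/2)$ and large $n$, Chebyshev's inequality gives

$$\mathsf P\Big(\Big|\frac{S(x\pm2h)}{qH(x)}-1\Big|>\eta\Big)\le\frac C{\eta^2}\Big\{n^{-1/6}+\frac{d_p^2}{qH(x)}\Big\}.\tag{A.7}$$

*Step 3: uniformity.* Define $x_*=x_0>x_1>\dots>x_J=0$ by $qH(x_m)=\min\{\alpha c_p(1+\eta)^m,q\}$. Then $J=O(\ell)$, and the bounds (A.7) sum over this grid to

$$O(\ell n^{-1/6}+d_p^2/c_p)=o(1).$$

By (A.6), w.h.p. $V/(qH)$ lies in $[1-2\eta,1+2\eta]$ at every grid point. Both $V$ and $H$ are nonincreasing, and $H$ changes by a factor of at most $1+\eta$ between neighboring grid points. So on all of $[0,x_*]$ the ratio lies between $(1-2\eta)/(1+\eta)$ and $(1+2\eta)(1+\eta)$. Since $\eta$ is arbitrary, (A.4) follows.

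*Step 4: the threshold.* By Theorem 2, w.h.p. $R(t)\ge c_p$ on $[0,t_p]$, and then $t_p$ belongs to the set in (2). Right continuity gives $qG(\hat t)\le\alpha R(\hat t)$. In particular $\hat t>0$, because $\alpha<1$. For $t<\hat t$ we have $qG(t)>\alpha R(t)\ge\alpha R(\hat t)$. Letting $t\uparrow\hat t$ yields

$$qG(\hat t)=\alpha R(\hat t)\ge\alpha c_p.$$

Thus $\hat t^{1/2}\le x_*$, and (A.4) gives

$$\frac{\mathrm{FDP}}\alpha=\frac{V(\hat t^{1/2})}{qH(\hat t^{1/2})}\to1\quad\text{in probability}.$$

Since $0\le\mathrm{FDP}\le1$, we also have $\mathrm{FDR}\to\alpha$. □

# Supplementary Materials

## S1. Proof of the Lemmas

*Proof of Lemma 1.* (i) Put $a=\lambda b/\sqrt n\le1$, and let $U$ denote either $U_1$ or $Z_0$. In both cases $\mathsf E|U|\le b$ and $\mathsf Ee^{2|U|/b}\le C$. For $Z_0$, the eigenvalues $w_j$ of $\mathsf{Var}(Z_0/b)$ sum to at most 1, so

$$\mathsf Ee^{|Z_0|^2/(4b^2)}=\prod_j(1-w_j/2)^{-1/2}\le\sqrt2,$$

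and the exponential bound follows from $2x\le4+x^2/4$.

The bound on the first derivative gives $e^{-\lambda|u|}\le f(z+u)/f(z)\le e^{\lambda|u|}$. Hence the second order Taylor expansion of $f(z+U/\sqrt n)$ at $z$ has remainder at most

$$\tfrac16(a|U|/b)^3e^{a|U|/b}f(z)\le a^3e^{2|U|/b}f(z).$$

The first two moments of $U_1$ and $Z_0$ agree, so

$$\big|\mathsf Ef(z+U_1/\sqrt n)-\mathsf Ef(z+Z_0/\sqrt n)\big|\le Ca^3f(z).$$

By Jensen's inequality, both expectations are at least $f(z)/e$. Each is therefore at most $1+Ca^3$ times the other, *for every $z$*.

Now replace $U_1,\dots,U_n$ one at a time by independent copies of $Z_0$, conditioning at each step on the other summands. Each step changes the logarithm of the expectation by at most $Ca^3$. The total change is at most $Cna^3=C(\lambda b)^3/\sqrt n$.

(ii) From $\sigma'=\sigma(1-\sigma)$ we get $\sigma''=\sigma'(1-2\sigma)$ and $\sigma'''=\sigma'(1-6\sigma+6\sigma^2)$. Thus $|\sigma^{(j)}|\le\sigma$ for $j\le3$. Along a line with a suitable arc length parameter $s$, the argument of $\sigma$ is $\sqrt{A+\lambda^2s^2}-\lambda x$ for some $A\ge1$. Its first three derivatives are bounded by $\lambda$, $\lambda^2$ and $3\lambda^3$. By the chain rule, those of $f_x$ are bounded by $\lambda f_x$, $2\lambda^2f_x$ and $7\lambda^3f_x$. □

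*Proof of Lemma 2.* The density of $|Z|$ is proportional to $x^{K-1}e^{-x^2/2}$. Restricting the following integral to $u\le1/(1+x)$ gives

$$\frac{H(x)}{-H'(x)}=\int_0^\infty(1+u/x)^{K-1}e^{-xu-u^2/2}\,\mathrm du\ge\frac1{e(1+x)}.$$

Next put $a=K/2-1\ge-1/2$ and $y=t_p/2=2\ell+a\log\ell$. For large $n$ we have $a\le y/2$, and C3 gives $1\le y/\ell\le A:=2+C_3^2$. Since $u^a\le y^ae^{(u-y)/2}$ for $u\ge y$,

$$G(t_p)=\int_y^\infty\frac{u^ae^{-u}}{\Gamma(a+1)}\,\mathrm du\le\frac{2y^ae^{-y}}{\Gamma(a+1)}=\frac{2(y/\ell)^a}{N^2\,\Gamma(a+1)}\le\frac{2A^{a+1}}{N^2\,\Gamma(a+1)}.$$

The ratio $A^{a+1}/\Gamma(a+1)$ is bounded over $a\ge-1/2$, and $q\le N^2$. □

*Proof of Lemma 3.* We suppress $i$ and work on $\mathcal A$. By C1, consecutive true quantiles are at least $u_0/C_1$ apart. For large $n$, the $\hat Q_{k,s}$ therefore increase in $s$ with gaps of at least $u_0/(2C_1)$. It is then enough to prove

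$$\Big|\sum_kI(Y_k\le\hat Q_{k,s})-n\tau_s\Big|\lesssim1,\qquad1\le s<D.\tag{S1}$$

The one-sided derivatives of the objective in (1) with respect to the intercept give

$$\sum_kI(Y_k<\hat Q^*_{k,s})\le n\tau_s\le\sum_kI(Y_k\le\hat Q^*_{k,s}).$$

Given the covariates, any $p_x+1$ responses have a joint density, so almost surely no linear fit passes through all of them. Hence (S1) holds for the raw fits, with bound $p_x$. It remains to show that the set $\mathcal S$ of subjects whose fits are changed by swapping has size $m\lesssim1$. (If C2 is assumed for the raw fits, then $\mathcal S$ is empty w.h.p. and the proof ends here.)

Let $\Lambda(z)=\sum_k\sum_{s=1}^{D-1}\rho_{\tau_s}(Y_k-z_{k,s})$. We have $\rho_\tau(y-z)=\tau(y-z)+(z-y)_+$, and the sum of the positive parts is unchanged by permuting over $s$. Therefore

$$\Lambda(\hat Q^*)-\Lambda(\hat Q)=\sum_k\sum_{t=1}^{D-1}\nu_t\sum_{s=t}^{D-1}(\hat Q_{k,s}-\hat Q^*_{k,s})\ge\frac{mu_0^2}{2C_1}.\tag{S2}$$

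Indeed, every inner sum is nonnegative because $\hat Q_{k,\cdot}$ is the increasing rearrangement of $\hat Q^*_{k,\cdot}$. For $k\in\mathcal S$, the inner sum starting at the last changed position is at least $u_0/(2C_1)$.

On the other hand, $\Lambda(\hat Q^*)\le\Lambda(Q)$ by (1). With $\psi_{k,s}=\tau_s-I(Y_k\le Q_{k,s})$, convexity gives

$$\Lambda(\hat Q^*)-\Lambda(\hat Q)\le\sum_s\sum_k\psi_{k,s}(\hat Q_{k,s}-Q_{k,s}).\tag{S3}$$

Condition on the covariates. For each nonempty $\mathcal T\subseteq\{1,\dots,n\}$, fix an orthonormal basis of the space $\{(\boldsymbol X_k'\boldsymbol\beta)_{k\notin\mathcal T}:\boldsymbol\beta\in\mathbb R^{p_x}\}$. By (A.1), w.h.p. every such basis vector $w$ satisfies

$$\Big|\sum_{k\notin\mathcal T}w_k\psi_{k,s}\Big|\le\ell\,\mathsf{Card}(\mathcal T)^{1/2},$$

because the total failure probability over $i,s,\mathcal T,w$ is at most $2pDp_x\sum_{j\ge1}(ne^{-\ell^2/2})^j\to0$.

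If $m\ge1$, take $\mathcal T=\mathcal S$. The vector $(\hat Q_{k,s}-Q_{k,s})_{k\notin\mathcal S}$ lies in the corresponding space and has norm at most $\delta\sqrt n$. For each $s$, the terms with $k\in\mathcal S$ contribute at most $m\delta\le\delta\sqrt{mn}$. So the right side of (S3) is at most

$$D\delta\sqrt{mn}\,(\ell\sqrt{p_x}+1)\lesssim\sqrt m.$$

Together with (S2), this gives $m\lesssim\sqrt m$, that is, $m\lesssim1$. □

## S2. A Counterexample without Condition C5

*Proof of Theorem 4.* We use the classical construction of pairwise independent variables from linear forms over a finite field (see Joffe, 1974).

*The model.* Fix $m\ge2$. Let $\mathcal P$ contain one nonzero vector from each of the $M=(3^m-1)/2$ one-dimensional subspaces of $\mathbb F_3^m$. Take $\omega$ uniform on $\mathbb F_3^m$ and $U_a$ uniform on $(0,1)$, all independent. Identifying $\mathbb F_3$ with $\{0,1,2\}$, set

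$$Y_a=\langle a,\omega\rangle+U_a,\qquad a\in\mathcal P.$$

These outcomes are pairwise independent and uniform on $(0,3)$. Append exact copies of $b_m=\lfloor\sqrt m\rfloor$ of them, so that $p=M+b_m$.

The only dependent pairs are the $b_m$ duplicated ones, and they have $\gamma_{ij,11}=2/3$. Thus $d_p=1$, and $c_p=b_m$ for large $n$. Condition C1 holds with $C_1=1/3$. By (A.1), a sample tertile has error above $\delta$ with probability at most $4e^{-n\delta^2/18}$. So C2 holds for large $n$ with $C_2=4$ and $\varepsilon=1/6$.

*The limit for fixed $m$.* Let $\zeta$ be a primitive cube root of unity, and put $F(a)=n^{-1/2}\sum_k\zeta^{\langle a,\omega_k\rangle}$. The identity $\xi_{ka}'\xi_{la}=\sum_{s=\pm1}\zeta^{s\langle a,\omega_k-\omega_l\rangle}$ gives, for distinct $a,a'\in\mathcal P$,

$$|L_{aa'}|^2=2|F(a+a')|^2+2|F(a-a')|^2.$$

By orthogonality of characters and the central limit theorem, the variables $|F(a)|^2=|F(-a)|^2$, $a\in\mathcal P$, converge jointly to independent standard exponentials $E_a$. Up to signs, the map $\{a,a'\}\mapsto\{a+a',a-a'\}$ is an involution on pairs in $\mathcal P$. By Theorem 1, the vector of null statistics therefore converges in law to a vector $T^*$ with entries $2(E_a+E_{a'})$, $a\ne a'$, in which each unordered pair occurs at most four times.

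For large $n$ we have $qG(t_p)\le\alpha$, so the set in (2) is nonempty. If a false rejection occurs, consider the smallest rejected null statistic. It shows that the vector of null statistics lies in the closed set

$$\mathcal F_m=\bigcup_{\kappa\in\mathbb H_0}\Big\{T:\ qG(T_\kappa)\le\alpha b_m+\alpha\sum_{\kappa'\in\mathbb H_0}I(T_{\kappa'}\ge T_\kappa)\Big\}.$$

By the portmanteau theorem,

$$\limsup_{n\to\infty}\mathsf P(\mathrm{FDP}>0)\le\mathsf P(T^*\in\mathcal F_m).\tag{S4}$$

*The limit as $m\to\infty$.* Represent the order statistics of the uniform variables $e^{-E_a}$ as $\pi_j=\Gamma_j/\Gamma_{M+1}$, where the $\Gamma_j$ are partial sums of one sequence of independent standard exponentials. By the strong law, there are almost surely finite $J$ and $A\ge1$ such that, for all large $M$,

$$\pi_j\ge\frac j{AM}\quad(1\le j\le M),\qquad \pi_j\ge\frac j{\sqrt2\,M}\quad(J<j\le M).$$

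Put $z=e^{-t/2}$. As $K=4$, we have $G(t)=g(z):=z\{1+\log(1/z)\}$, which is the area of $\{xy\le z\}$ in the unit square. The area of $\{xy\le2z\}$ there is at most $2g(z)$. Bounding lattice points by area when $j>J$, and counting directly when $j\le J$, we obtain

$$\mathsf{Card}\{j<j':\pi_j\pi_{j'}\le z\}\le M^2g(z)+J\min(M,A^2M^2z).$$

The last term divided by $M^2g(z)$ is at most $J/\sqrt M$ if $z\ge M^{-1/2}$, and at most $2JA^2/\log M$ otherwise. Since $q\sim M^2/2$, for large $m$ we get

$$\sum_{\kappa\in\mathbb H_0}I(T^*_\kappa\ge t)\le9\,qG(t)\quad\text{for all }t\ge0.$$

As $\alpha\le1/10$, membership of $T^*$ in $\mathcal F_m$ would then force $qG(T^*_\kappa)\le b_m$ for some $\kappa$. But every product $\pi_j\pi_{j'}$ is at least $(AM)^{-2}$. Hence, for large $m$,

$$\min_\kappa qG(T^*_\kappa)\ge\{1+o(1)\}A^{-2}\log M>b_m,$$

because $\log M\sim m\log3$. It follows that $\mathsf P(T^*\in\mathcal F_m)\to0$.

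Finally, by (S4), choose an increasing sequence $n_m$ such that, for all $n\ge n_m$, the $m$th model has $p\le n$, $c_p=b_m$ and

$$\mathsf P(\mathrm{FDP}>0)\le\mathsf P(T^*\in\mathcal F_m)+1/m.$$

Use the $m$th model for $n_m\le n<n_{m+1}$. This sequence satisfies C1–C4 and has $\mathsf P(\mathrm{FDP}>0)\to0$. □
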